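\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\abstractname}{Summary}
\newcommand{\bs}{\overline{\sigma}}
\newcommand{\Nature}{\mathit{nature}}
\newcommand{\Inf}{\mathit{inf}}
\newcommand{\Next}{\mathit{next}}
\newcommand{\PR}{\mathit{Pr}}
\newcommand{\Pay}{\mathit{Pay}}
\newcommand{\ZNE}{0\mathit{NE}}
\newcommand{\Rec}{\mathit{rec}}
\newcommand{\Win}{\mathit{win}}
\newcommand{\Prof}{\mathit{prof}}
\newcommand{\Sat}{\mathit{sat}}
\newcommand{\Dev}{\mathit{dev}}

\title{A Short Proof that Non-Cooperative Rational Synthesis\\
for Stationary Strategies and Muller Objectives Is in PSPACE}
\author{Claude}
\date{Autonomous unpublished manuscript}

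\begin{document}
\maketitle

\begin{abstract}
Koide, Takata and Seki proved that the non-cooperative rational synthesis
problem (NCRSP) on finite turn-based stochastic games, with stationary
strategies and Muller objectives, is in 3-EXPTIME. We give a simpler proof,
which also lowers the bound to PSPACE. One linear matrix equation defines
reachability under an unknown stationary strategy profile. With it, the
definition of the problem translates directly into a polynomial-size sentence
about the real numbers, and no supports or graph components have to be
computed. The same sentence, with one more constraint, lowers the bound from
NEXPSPACE to PSPACE when the system is stationary and the environment players
are positional.
\end{abstract}

\section{Introduction}

In rational synthesis, a system plays a game on a graph with several
environment players, each of whom has an objective of her own. The cooperative
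version of the problem asks for one Nash equilibrium that is good for the
system. In the non-cooperative version (NCRSP), the system commits to a strategy
first, and its payoff must reach a given threshold in every equilibrium that the
other players can then form.

Condurache et al.~\cite{CFGR16} studied both versions for games without
randomness. For stochastic games, Ummels and Wojtczak~\cite{UW11} treated the
cooperative version, and Koide, Takata and Seki treated NCRSP, first for
positional strategies~\cite{KTS24a} and then for stationary ones~\cite{KTS24b}.
The main theorem of the latter paper \cite[Theorem~3]{KTS24b} places NCRSP for
stationary strategies and Muller objectives in 3-EXPTIME. Its proof, the only
one we know of, adapts \cite[Theorem~4.5]{UW11}. It lists all supports, that is,
all sets of edges that a strategy profile may use with positive probability. For
each support and player, it computes the winning bottom strongly connected
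components, the vertices that reach them, and the winning end components. From
these sets it builds one system of constraints for payoffs and another for the
values of optimal deviations. The outcome is a sentence of exponential length in
the theory of the reals.

This paper proves that the same problem is in PSPACE, with none of this
preprocessing. If $P$ is the transition matrix of a stationary profile, then
\[
  G=I+\tfrac12PG
\]
has exactly one solution, and $G_{vw}>0$ holds exactly when $w$ is reachable
from $v$. Substituting these inequalities into the Boolean formula of an
objective gives a short definition of the payoff that is valid for all supports
at once. The same definition evaluates deviations, so the second system of
constraints also disappears. The resulting sentence has polynomial length. The
decision procedure used in \cite{KTS24b} therefore already gives 2-EXPTIME, and
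the standard procedure for a fixed number of quantifier blocks gives PSPACE.

The ingredients have precedents. Reading reachability off a matrix inverse is
folklore, and describing winning probabilities by linear equations with boundary
values is classical~\cite{BK08}. Encodings that avoid fixing a support were
given, by other means, for limit-average objectives by Ummels and Wojtczak
\cite[Theorem~8]{UW11b} and for reachability in parametric Markov chains by
Junges et al.~\cite{JKPW21}. Aminof et al.~\cite{AKMMR19} translate quantifiers
over stationary strategies into real quantifiers, as we do. Our contribution is
the formula for Muller payoffs in Lemma~\ref{lem:pay} and the short proof that it
permits.

\section{Basic Definitions}

This section recalls the model of \cite{KTS24b}. We write $D(V)$ for the set of
probability distributions on a finite set $V$, and $I$ for the identity matrix
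indexed by $V$.

\subsection{Game Arena}

An \emph{arena} has a set $\Omega=\{0,1,\ldots,k\}$ of players, a finite set $V$
of vertices partitioned into $(V_i)_{i\in\Omega\cup\{\Nature\}}$, and an initial
vertex $v_0$. Player $0$ is the \emph{system} and the others are the
\emph{environment players}. Every vertex $v$ has a nonempty set
$\Next(v)\subseteq V$ of successors. Every $v\in V_{\Nature}$ also carries a
distribution $(p_{vw})_{w\in V}$ with rational entries, positive exactly on
$\Next(v)$. Rational numbers are written in binary.

A \emph{play} from $v$ is a sequence $\pi=\pi(0)\pi(1)\cdots$ with $\pi(0)=v$ and
$\pi(n+1)\in\Next(\pi(n))$ for all $n$. The vertices that it visits infinitely
often form a nonempty set $\Inf(\pi)$, and $\pi(n)\in\Inf(\pi)$ for all large $n$.

\subsection{Objectives}

The \emph{Muller objective} of player $i$ is specified by a Boolean formula
$\phi_i$ whose variables are the vertices. For $E\subseteq V$, we write
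$E\models\phi_i$ if $\phi_i$ holds when exactly the variables in $E$ are true.
The objective is $O_i=\{\pi\mid\Inf(\pi)\models\phi_i\}$.

\subsection{Games and Strategies}

A \emph{game} is an arena with a Muller objective for each player. A
\emph{strategy} of player $i$ is a function $\sigma_i:V^*V_i\to D(V)$ such that
$\sigma_i(xv)$ is concentrated on $\Next(v)$. It is \emph{stationary} if
$\sigma_i(xv)$ depends only on $v$, and \emph{positional} if in addition all its
probabilities are $0$ or $1$.

A \emph{profile} $\bs=(\sigma_i)_{i\in\Omega}$ and the distributions of nature
induce a probability measure $\PR_v^{\bs}$ on the plays from $v$. The
\emph{payoff} of player $i$ is $\Pay_i(\bs)=\PR_{v_0}^{\bs}(O_i)$. Under a
stationary profile the play is a Markov chain. We identify such a profile with
its transition matrix $P$, whose rows indexed by $V_i$ are the strategy of
player~$i$.

\subsection{Nash Equilibria}
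\label{sec:nash}

Let $\bs_{-i}$ be $\bs$ without its $i$th component, and let $(\bs_{-i},\tau)$ be
$\bs$ with that component replaced by $\tau$. We call $\tau$ a \emph{profitable
deviation} of player $i$ if $\Pay_i(\bs_{-i},\tau)>\Pay_i(\bs)$. The profile
$\bs$ is a \emph{0-fixed Nash equilibrium}, written $\ZNE(\bs)$, if no
environment player has a profitable deviation.

When $\bs$ is stationary, one may let $\tau$ range either over stationary
strategies or over all strategies. Lemma~\ref{lem:dev} shows that the two
conventions give the same equilibria, so our main theorem holds for both.

\subsection{Rational Synthesis Problems}

An instance of \emph{Stationary-Muller-NCRSP} is a game and a rational number
$\mu\in[0,1]$. The number of players is part of the input. The question is whether
\begin{equation}\label{eq:ncrsp}
  \exists\sigma_0\ \forall\bs_{-0}.\
  \bigl(\ZNE(\bs)\Rightarrow\Pay_0(\bs)\ge\mu\bigr),
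\end{equation}
where $\sigma_0$ and the strategies in $\bs_{-0}$ are stationary.

\section{Stationary-NCRSP}

We first express payoffs by a formula, then reconcile the two conventions on
deviations, and finally translate \eqref{eq:ncrsp} into the theory of the reals.

\subsection{Payoffs}

We begin with a standard observation.

\begin{lemma}\label{lem:closed}
Fix a profile and a starting vertex. Suppose that every history ending in $v$ is
followed by $w$ with the same probability $p>0$. Then almost surely
$v\in\Inf(\pi)$ implies $w\in\Inf(\pi)$.
\end{lemma}

\begin{proof}
The probability that $v$ is visited at least $N$ times after time $m$, and that
none of the first $N$ of these visits is followed by $w$, is at most $(1-p)^N$.
Let $N\to\infty$ and take the union over $m$.
\end{proof}

Let $P$ and $G$ be matrices of real variables indexed by $V\times V$, and let $z$
be a vector of real variables indexed by $V$. An equation between matrices or
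vectors stands for the conjunction of its entries. Let $\Win_{i,v}$ be $\phi_i$
with each variable $w$ replaced by the inequality $G_{vw}>0$, and put
\begin{align*}
  \Rec_v :={}& \bigwedge_{w\in V}\bigl(G_{vw}>0\Rightarrow G_{wv}>0\bigr),\\
  \psi_i(P,z) :={}& \exists G.\ \Bigl[\,G=I+\tfrac12PG\ \land\ z=Pz\ \land{}\\
  &\qquad\bigwedge_{v\in V}\Bigl(\Rec_v\Rightarrow
     \bigl((\Win_{i,v}\land z_v=1)\lor(\lnot\Win_{i,v}\land z_v=0)\bigr)\Bigr)\Bigr].
\end{align*}

\begin{lemma}\label{lem:pay}
Let $P$ be a stationary profile and $z\in\mathbb{R}^V$. Then $\psi_i(P,z)$ holds
if and only if $z_v=\PR_v^P(O_i)$ for all $v\in V$.
\end{lemma}

\begin{proof}
Let $R(v)=\{w\mid (P^n)_{vw}>0\text{ for some }n\ge0\}$ be the set of vertices
reachable from $v$. Call $v$ \emph{recurrent} if $v\in R(w)$ for all $w\in R(v)$.
Let $\chi(E)$ be $1$ if $E\models\phi_i$ and $0$ otherwise.

The entries of every $P^n$ lie in $[0,1]$, so $\sum_{n\ge0}2^{-n}P^n$ converges
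and is the inverse of $I-\frac12P$. This sum is therefore the only solution of
$G=I+\frac12PG$, and it has $G_{vw}>0$ exactly for $w\in R(v)$. Thus
$\psi_i(P,z)$ says that
\begin{equation}\label{eq:boundary}
  z=Pz,\qquad\text{and}\qquad z_v=\chi(R(v))\ \text{ for every recurrent }v.
\end{equation}
From any starting vertex, almost every play $\pi$ uses only transitions of
positive probability and satisfies
\begin{equation}\label{eq:inf}
  R(u)=\Inf(\pi)\quad\text{for all }u\in\Inf(\pi).
\end{equation}
Here $\subseteq$ follows from Lemma~\ref{lem:closed}, and $\supseteq$ holds
because every vertex of $\Inf(\pi)$ occurs after $u$ in $\pi$.

Suppose that $z$ satisfies \eqref{eq:boundary}. By \eqref{eq:inf}, almost surely
every $u\in\Inf(\pi)$ is recurrent and has $z_u=\chi(\Inf(\pi))$. Hence
$z_{\pi(n)}=\chi(\Inf(\pi))$ for all large $n$, and bounded convergence gives
\[
  z_v=(P^nz)_v=\mathbb{E}_v^P\bigl[z_{\pi(n)}\bigr]
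  \ \longrightarrow\ \mathbb{E}_v^P\bigl[\chi(\Inf(\pi))\bigr]=\PR_v^P(O_i).
\]

Conversely, let $z_v=\PR_v^P(O_i)$ for all $v$. Deleting the first vertex of a
play does not change $\Inf(\pi)$, so conditioning on the first step gives $z=Pz$.
Now start at a recurrent vertex $v$. Almost surely any $u\in\Inf(\pi)$ lies in
$R(v)$, so $v\in R(u)=\Inf(\pi)$, and then $\Inf(\pi)=R(v)$ by \eqref{eq:inf}.
Hence $z_v=\chi(R(v))$.
\end{proof}

\begin{example}
Let $V=\{a,b\}$, $\phi_i=b$, $P_{aa}=1-x$, $P_{ab}=x$ and $P_{bb}=1$. Then
$G_{ab}=2x/(1+x)$, $G_{ba}=0$ and $z_b=1$. For $x>0$, the equation $z=Pz$ forces
$z_a=1$. For $x=0$ it leaves $z_a$ free, but $\Rec_a$ becomes true and forces
$z_a=0$. So one formula follows the jump in the payoff when the support changes.
\qed
\end{example}

\subsection{Profitable Deviations}

This subsection is needed only if deviations may use memory. Fixing stationary
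strategies for all players but one leaves a finite Markov decision process, for
which we use the following textbook fact.

\begin{proposition}[{\cite[Chapter~7]{P94}; see also \cite[Sect.~10.6.1]{BK08}}]
\label{prop:reach}
In a finite Markov decision process with a set $W$ of target vertices, some
positional strategy maximizes the probability of visiting $W$ among all
strategies.
\end{proposition}

The next lemma is due to Chatterjee, de Alfaro and Henzinger~\cite{CAH04}. For
completeness we prove it, by a form of the usual end component
argument~\cite{A97}.

\begin{lemma}\label{lem:dev}
For every stationary profile $\bs$ and player $i$, there is a stationary strategy
$\tau^*$ such that $\Pay_i(\bs_{-i},\tau)\le\Pay_i(\bs_{-i},\tau^*)$ for all
strategies $\tau$ of player~$i$.
\end{lemma}

\begin{proof}
Let $P$ be the matrix of $\bs$. Call $(v,w)$ an edge if $v\in V_i$ and
$w\in\Next(v)$, or if $v\notin V_i$ and $P_{vw}>0$. Call a nonempty set
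$E\subseteq V$ \emph{good} if
(i)~$E\models\phi_i$;
(ii)~for all $u,v\in E$, a path of positive length inside $E$ leads from $u$ to
$v$; and
(iii)~no edge leads from $E\setminus V_i$ to $V\setminus E$.
Take a maximal family of pairwise disjoint good sets, possibly empty, and let $W$
be its union. By maximality, every good set meets $W$. Let $\rho$ be a positional
strategy that, against $\bs_{-i}$, visits $W$ from $v_0$ with the largest possible
probability $q$ (Proposition~\ref{prop:reach}).

Under any profile $(\bs_{-i},\tau)$, almost every play follows edges and
eventually stays in $\Inf(\pi)$, so $\Inf(\pi)$ satisfies (ii). By
Lemma~\ref{lem:closed} it almost surely satisfies (iii) as well. Thus for almost
every play in $O_i$ the set $\Inf(\pi)$ is good, and the play visits $W$. Hence
$\Pay_i(\bs_{-i},\tau)\le q$.

Let $\tau^*$ follow $\rho$ outside $W$. At a vertex $v\in V_i$ in a member $E$ of
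the family, let it choose uniformly from $\Next(v)\cap E$, which is nonempty by
(ii). Then $W$ is still visited with probability $q$. A play that enters a member
$E$ almost surely stays there by (iii), and has $\Inf(\pi)=E$ by (ii) and
Lemma~\ref{lem:closed}. By (i), $\Pay_i(\bs_{-i},\tau^*)\ge q$.
\end{proof}

\subsection{Complexity of Stationary-NCRSP}

We use the standard bounds for the theory of the reals. For our purposes, atomic
formulas compare polynomials of degree at most two with integer coefficients
written in binary.

\begin{proposition}\label{prop:reals}
The truth of a first-order sentence over $(\mathbb{R},+,\times,0,1,\le)$ can be
decided
\begin{enumerate}
\item[\textup{(a)}] in 2-EXPTIME in general \textup{\cite{C75}};
\item[\textup{(b)}] in PSPACE for prenex sentences with a fixed number of
  quantifier blocks \textup{(\cite{R92}; see also \cite[Remark~13.10]{BPR06})}.
\end{enumerate}
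\end{proposition}

\begin{theorem}\label{thm:main}
Stationary-Muller-NCRSP reduces in polynomial time to the truth of
$\exists^*\forall^*\exists^*$ sentences over the reals. It is therefore in PSPACE,
and in particular in 3-EXPTIME.
\end{theorem}

\begin{proof}
Let a game and a threshold $\mu$ be given. Let $\Prof(P)$ be the conjunction of
the linear constraints
\[
  P_{vw}\ge0,\qquad \sum_{w\in V}P_{vw}=1,\qquad
  P_{vw}=0\ \ (w\notin\Next(v)),\qquad
  P_{vw}=p_{vw}\ \ (v\in V_{\Nature}).
\]
It says that $P$ is a stationary profile. For $U\subseteq V$, let $P=_UQ$ say that
the rows of $P$ and $Q$ indexed by $U$ agree. Define
\[
  \Sat(P):=\exists z.\ \bigl(\psi_0(P,z)\land z_{v_0}\ge\mu\bigr).
\]
(By Lemma~\ref{lem:pay}, for a profile $P$ this says that $\Pay_0(P)\ge\mu$.)
For $1\le i\le k$, define
\[
  \Dev_i(P):=\exists Q\,\exists y\,\exists z.\
  \bigl(\Prof(Q)\land Q=_{V\setminus V_i}P\land
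  \psi_i(P,y)\land\psi_i(Q,z)\land y_{v_0}<z_{v_0}\bigr).
\]
(By Lemma~\ref{lem:pay}, this says that player $i$ has a stationary profitable
deviation from $P$. By Lemma~\ref{lem:dev}, she has one exactly when she has any
profitable deviation.) Finally, define
\[
  \Psi:=\exists X.\ \Bigl[\Prof(X)\land\forall P.\
  \Bigl(\bigl(\Prof(P)\land P=_{V_0}X\bigr)\Rightarrow
  \Sat(P)\lor\bigvee_{i=1}^{k}\Dev_i(P)\Bigr)\Bigr].
\]
The rows of $X$ indexed by $V_0$ range over the stationary strategies $\sigma_0$,
and $P$ ranges over the stationary profiles that contain $\sigma_0$. The
conclusion of the implication says that $\Pay_0(P)\ge\mu$ or that $\ZNE(P)$ fails.
So $\Psi$ is equivalent to \eqref{eq:ncrsp}.

Each $\psi_i$ has $O(|V|^3+|V|\,|\phi_i|)$ symbols, and $\Psi$ contains $2k+1$
such formulas. Hence $\Psi$ can be written in polynomial time. After clearing
denominators, its polynomials have integer coefficients and degree at most two.
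All quantifiers in $\Sat$ and $\Dev_i$ are existential and occur positively.
Renaming their variables apart and moving all quantifiers to the front gives the
prefix $\exists^*\forall^*\exists^*$. Now Proposition~\ref{prop:reals}(a) gives
2-EXPTIME, and Proposition~\ref{prop:reals}(b) gives PSPACE.
\end{proof}

\section{Stationary-Positional-NCRSP}

In \emph{Stationary-Positional-Muller-NCRSP}, the system uses a stationary
strategy, while the strategies and the deviations of the environment players are
positional. Koide et al.\ place this problem in NEXPSPACE by a separate argument
\cite[Theorem~9]{KTS24b}. The proof above covers it too.

\begin{corollary}
Stationary-Positional-Muller-NCRSP is in PSPACE.
\end{corollary}

\begin{proof}
Add to the definition of $\Prof(P)$ the constraints $P_{vw}=0\lor P_{vw}=1$ for
$v\in V_1\cup\dots\cup V_k$ and $w\in V$. In $\Psi$, the rows of $X$ indexed by
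$V_0$ still range over all stationary strategies of the system. The environment
strategies in $P$ and the deviations in $Q$ now range over the positional ones. By
Lemma~\ref{lem:pay} the new sentence expresses the problem, and
Proposition~\ref{prop:reals}(b) applies as before.
\end{proof}

\section{Conclusion}

In Sect.~3, the Muller payoff of a stationary profile was defined by one
existential formula of polynomial size, which placed Stationary-Muller-NCRSP in
PSPACE. In Sect.~4, the same formula gave this bound for a stationary system and
positional environment players.

We do not claim that PSPACE is optimal. Any better bound for
$\exists^*\forall^*\exists^*$ sentences carries over to both problems. For
example, a recent preprint of Meiburg \cite[Theorem~3]{M26}, on which nothing
above depends, places every fixed level of the theory of the reals in the
counting hierarchy. Determining the exact complexity of the two problems is left
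for future work.

\end{document}
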